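\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Z}{\mathcal Z}
\newcommand{\T}{\mathcal T}
\newcommand{\dsl}{\mathrm d_{\mathrm{sl}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reinforcement Learning with Arbitrarily Many Risk Constraints:\\
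A Polynomial-Time Approximation Scheme\\ with a Near-Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk constraints give a reinforcement learning (RL) agent control over the tails of its reward distributions, but they make the feasible set of occupancy measures nonconvex. Existing methods either stop at a stationary point or pay a cost exponential in the number $m$ of constraints. We show that this cost can be avoided. For every fixed additive accuracy $\epsilon$, RL with arbitrary Lipschitz risk measures in the objective and the constraints can be solved \emph{globally} with $\poly(C)\log m$ calls to an inexact risk-neutral solver, where $C$ is the coverability of the environment. The result covers optimized certainty equivalents (OCEs) and bounded spectral measures, of per-stage rewards or of returns, and needs no constraint qualification. For finite MDPs it is a deterministic polynomial-time approximation scheme with exponent $\widetilde O(\epsilon^{-2})$. For per-stage risk we also determine, up to logarithmic factors and under the Exponential Time Hypothesis, the best exponent for \emph{every} OCE. It is the reciprocal of a Hellinger modulus of nonconvexity. It equals $\widetilde\Theta(1/(\beta\epsilon^2))$ for CVaR at level $\beta\le1/2$ and $\widetilde\Theta(1/\epsilon)$ for mean--variance, and it is bounded only for the mean and the entropic risk.
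\end{abstract}

\section{Introduction}

A deployed agent usually has to respect many requirements at once, for instance one for each obstacle, resource or group of users. When every requirement bounds an expectation, their number hardly matters. The problem is a linear program over occupancy measures \cite{altman} and has no duality gap \cite{paternain}. Lagrangian methods reduce it to ordinary RL \cite{miryoosefi,zahavy}, and with multiplicative weights \cite{ahk} they need only $O(\log m)$ solver calls at fixed accuracy.

Safety, however, concerns tails, and a bound on a tail statistic such as the conditional value-at-risk (CVaR) is a nonconvex constraint. Lee, Saglam, Pougkakiotis, Karbasi and Kalogerias \cite{lee} show that duality survives for OCE constraints once an auxiliary threshold is fixed for each of them. They obtain a wrapper around RL solvers that reaches an approximately stationary vector of thresholds, and they ask whether strong duality holds in full. A two-action example shows that it does not (Remark~\ref{rem:gap}). This leaves the question that duality was meant to answer: \emph{can RL with many risk constraints be solved globally and efficiently using a risk-neutral solver?} We prove that it can at every fixed accuracy, and we determine how the cost must grow with the accuracy.

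\paragraph{Risk-Constrained RL}
Risk may be measured on the per-stage reward \cite{bisi,bonetti,lee} or on the return \cite{bauerle,haskell,chow}. Without constraints, an OCE objective reduces to risk-neutral RL and a one-dimensional search \cite{bauerle,wang}. With constraints, the methods of \cite{chow,lee} have local guarantees. Kim et al.\ \cite{kim} prove global convergence for spectral constraints, but their outer loop ranges over all joint choices of thresholds, a set of size exponential in $m$. Return-based methods face a second exponential cost, since they add $m$ accumulated rewards to the state. McMahan \cite{mcmahan} gives bicriteria approximations for chance, almost-sure and related constraints, in polynomial time when $m$ is constant. K\v{r}et\'insk\'y and Meggendorfer \cite{km} prove that exact feasibility with many CVaR constraints is NP-hard.

\paragraph{Nonconvex Optimization over Distributions}
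Enumerating sparse distributions, as in \cite{lmm}, gives a quasi-polynomial scheme for per-stage risk in finite MDPs. For approximate Nash equilibria with near-optimal welfare, this kind of running time is essentially the best possible \cite{bkw}. Our results show that risk constraints are easier.

We build on several known ideas. Guessing the mistakes of an iterative method appears in clustering \cite{bhi,karnin}. Multiplicative weights were used to predict many linear statistics of an unknown distribution in \cite{hr}, and our update is the second-order rule of \cite{cms}. We also use policy covers \cite{pcpg} and multilevel telescoping \cite{giles}. Policies that remember only a few past states were obtained for submodular objectives in \cite{rz}. Our lower bound uses a variant of random access codes \cite{antv}.

\paragraph{Contributions}
\begin{itemize}[noitemsep]
\item We reduce risk-constrained RL on general state spaces to $\poly(C)\log m$ risk-neutral problems, with a global guarantee (Theorem~\ref{thm:main}).
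\item We obtain, to our knowledge, the first polynomial-time approximation scheme for finite MDPs with an unbounded number of CVaR or other nonconvex risk constraints (Corollary~\ref{cor:ptas}). It removes both exponential costs described above.
\item We characterize the best running-time exponent for each OCE, up to logarithms (Theorem~\ref{thm:exponent}). In particular, the exponent of our scheme is nearly optimal.
\item We evaluate this exponent for standard risk measures, and identify the OCEs for which it is bounded (Proposition~\ref{prop:moduli}).
\end{itemize}
Under the constraint qualification of \cite{lee}, our method also gives a policy that is exactly feasible and nearly globally optimal (Corollary~\ref{cor:exact}).

\section{Background}

\paragraph{Notation}
We write $[m]=\{1,\dots,m\}$, $(x)_+=\max\{x,0\}$, and $\mathcal P(Y)$ for the laws on $Y$. The distance $\dist$ from a vector to a set is in the maximum norm. For finitely supported laws, $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Recall that $H$ is a metric, that $H^2$ is jointly convex, and that
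\[
\tfrac12\|P-Q\|_1\le H(P,Q),\qquad \KL(P\|Q)\ge\max\{H^2(P,Q),\ \tfrac12\|P-Q\|_1^2\}.
\]

\subsection{Risk Measures}
A risk measure is a function $\rho:\mathcal P([0,1])\to\R$, with larger values preferred. We compare laws in the \emph{stop-loss distance}
\[
\dsl(P,Q)=\max_{t\in[0,1]}\big|\E_P(t-X)_+-\E_Q(t-X)_+\big|,
\]
which is at most the Wasserstein distance $W_1(P,Q)$ and at most $\frac12\|P-Q\|_1$.

\paragraph{Optimized Certainty Equivalents}
Let $g:\R\to\R$ be concave and nondecreasing, with $g(0)=0$ and $g(u)\le u$. Its OCE \cite{bt} is
\[
\rho(P)=\max_{t\in[0,1]}F_P(t),\qquad F_P(t)=t+\E_P\,g(X-t).
\]
The choice $g(u)=-(-u)_+/\beta$ gives CVaR at level $\beta$, the mean of the lowest $\beta$-fraction of outcomes. The choice $g(u)=(1-e^{-\theta u})/\theta$ gives the entropic risk $-\theta^{-1}\log\E_Pe^{-\theta X}$. An OCE is a maximum of linear functions of $P$. It is therefore convex in $P$, and the set $\{\rho\ge c\}$ is in general nonconvex.

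If $g$ is $L$-Lipschitz on $[-1,1]$, its OCE is $L$-Lipschitz in $\dsl$. So is every spectral risk measure with spectrum bounded by $L$, and every infimum of such measures (Appendix~\ref{app:examples}).

\subsection{Risk-Neutral RL}
The MDP has standard Borel state and action spaces $\mathcal S,\mathcal A$, a fixed initial law and a discount factor $\gamma\in(0,1)$. Put $\Z=\mathcal S\times\mathcal A$, and let $z_\tau\in\Z$ be the pair visited at time $\tau\ge0$. Policies may use the history and private randomness, so mixtures of policies are policies. The occupancy measure of $\pi$ and the normalized return of $u:\Z\to[0,1]$ are
\[
\nu^\pi=(1-\gamma)\sum_{\tau\ge0}\gamma^\tau\Pb^\pi(z_\tau\in\cdot),\qquad
G_u=(1-\gamma)\sum_{\tau\ge0}\gamma^\tau u(z_\tau).
\]
Risk-neutral RL maximizes $\E^\pi G_u=\E_{\nu^\pi}u$. We write $\nu^\pi_z$ for the occupancy measure when the process starts from $z_0=z$.

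\subsection{Risk-Averse Formulations and Constraints}
We are given rewards $r_0,\dots,r_m:\Z\to[0,1]$ and risk measures $\rho_0,\dots,\rho_m$. Each term $i$ has one of two types. If it is \emph{reward-based}, $P_i^\pi$ is the law of $r_i$ under $\nu^\pi$. If it is \emph{return-based}, $P_i^\pi$ is the law of $G_{r_i}$ under $\pi$.

\begin{problem}[\textbf{Risk-Constrained RL}]
\begin{equation}\label{eq:problem}
V^*=\sup_\pi\ \rho_0(P_0^\pi)\quad\text{s.t.}\quad\rho_i(P_i^\pi)\ge c_i\quad\text{for all }i\in[m].
\end{equation}
\end{problem}
We assume that \eqref{eq:problem} is feasible. An \emph{$\epsilon$-solution} is a policy with $\rho_0(P_0^\pi)\ge V^*-\epsilon$ and $\rho_i(P_i^\pi)\ge c_i-\epsilon$ for every $i\in[m]$. The laws $P_i^\pi$ include all the randomness of the policy, so mixing policies cannot hide risk.

\begin{remark}[Full strong duality fails]\label{rem:gap}
Take one state and two actions, with $r_0=(1,0)$ and $r_1=(0,1)$. Maximize the mean of $r_0$ subject to the reward-based CVaR of $r_1$ being at least $1/2$. If $x$ is the occupancy of the first action, the constraint reads $(1-x/\beta)_+\ge1/2$. It is strictly feasible, and $V^*=\beta/2$. The Lagrangian is convex in $x$, so the dual value is $\inf_{y\ge0}\max\{y/2,\,1-y/2\}=1/2$.
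\end{remark}

\section{Main Results}

\subsection{Problem Description and Approximate Reformulation}

\begin{assumption}[Lipschitz Risk]\label{as:lip}
Each $\rho_i$ is $L$-Lipschitz in $\dsl$, with $L\ge1$, and can be evaluated on finitely supported laws.
\end{assumption}

\begin{assumption}[Coverability]\label{as:cov}
For a known $C\ge2$, there is $\mu\in\mathcal P(\Z)$ with $\nu^\pi\le C\mu$ for all $\pi$. If some term is return-based, there is also a probability kernel with $\nu_z^\pi\le C\mu(\cdot\mid z)$ for all $z$ and $\pi$.
\end{assumption}

This is a discounted version of the coverability of \cite{xie}. The algorithm has no access to $\mu$ or to the kernel. Finite MDPs satisfy the assumption with $C=\max\{2,|\Z|\}$. MDPs with transitions of rank $d$ satisfy it with $C=(2d+1)|\mathcal A|$, whatever the state space (Appendix~\ref{app:examples}).

Fix $\epsilon\in(0,1]$. We take $\epsilon$ and $L$ rational, and put
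\[
\alpha=\frac{\epsilon}{15L},\qquad\lambda=\log\frac1\alpha,\qquad q=\Big\lceil\frac2\alpha\Big\rceil,\qquad\T=\Big\{0,\frac1q,\dots,1\Big\}.
\]
The \emph{profile} of a law is the vector $h(P)=(\E_P(t-X)_+)_{t\in\T}$. The function maximized in $\dsl$ is $1$-Lipschitz in $t$, so
\begin{equation}\label{eq:profile}
\|h(P)-h(Q)\|_\infty\le\dsl(P,Q)\le\|h(P)-h(Q)\|_\infty+\alpha/2 .
\end{equation}
We will express all $m+1$ profiles through one random \emph{outcome} $\xi\in\Z^k$, where $k=2^{\Lambda-1}$ does not depend on $m$. If all terms are reward-based, we take $k=\Lambda=1$ and $\xi\sim\nu^\pi$.

\paragraph{Random Clocks}
Otherwise, let $\Lambda$ be the least integer with $k\ge144/\alpha^2$. Draw independent clocks $T_1,\dots,T_k$ with $\Pb(T_a=\tau)=(1-\gamma)\gamma^\tau$. Clock $a$ rings just after the action at time $T_a$ and records $z_{T_a}$. The outcome is $\xi=(z_{T_1},\dots,z_{T_k})$.

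The clocks are memoryless, so adding their records to the state gives an MDP, and we let policies observe the records. Such a policy can be run in the original MDP by simulating the clocks, acting in some fixed way once all have rung. Thus \eqref{eq:problem} is unchanged. The next lemma shows that a policy cannot bias the records much by reacting to them.

\begin{lemma}\label{lem:clocks}
Let $j\in[k]$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For every policy and every $u:\Z\to[0,1]$, we have $\E^\pi\big(\frac1j\sum_{a\le j}u(z_{T_a})-G_u\big)^2\le9/j$.
\item There is $\mu_j\in\mathcal P(\Z^j)$ such that, under every policy, the law of $(z_{T_1},\dots,z_{T_j})$ is at most $(kC)^j\mu_j$.
\end{enumerate}
\end{lemma}

Let $M=(m+1)(q+1)$. We view a vector $p\in\R^M$ as blocks $p_0,\dots,p_m$, each indexed by $\T$. For each \emph{level} $l\in\{0,\dots,\Lambda-1\}$, put $\eta_l=2^l\alpha/(128\Lambda)$.

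\begin{lemma}\label{lem:features}
There are explicit maps $\phi^l:\Z^k\to[-1,1]^M$, with $\phi^l$ depending only on the first $2^l$ entries of $\xi$, such that for every policy $\pi$:
\begin{enumerate}[label=(\alph*),noitemsep]
\item each coordinate satisfies $|\eta_l\phi^l_j|\le1/2$ and $\eta_l\E^\pi(\phi_j^l)^2\le\alpha/\Lambda$;
\item the vector $p(\pi)=\sum_l\E^\pi\phi^l(\xi)$ satisfies $\|p_i(\pi)-h(P_i^\pi)\|_\infty\le\alpha/2$ for all $i$.
\end{enumerate}
\end{lemma}
The proofs are in Appendices~\ref{app:clocks} and~\ref{app:features}. It now suffices to find a policy with every block $p_i(\pi)$ close to a given finite set $B_i$ of acceptable profiles.

\subsection{A Lagrangian Subroutine}
Put $\kappa=\alpha/(15\Lambda)$. We access the environment in two ways only.

\begin{assumption}[Solver and Rollouts]\label{as:solver}
Given a measurable $f:\Z^k\to[-1,1]$, a \emph{solver} returns a policy maximizing $\E^\pi f(\xi)$ to within $\kappa$. A \emph{rollout} returns an independent outcome of a given policy.
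\end{assumption}

For $k=1$ the solver faces an ordinary discounted problem with reward $f$. For $k>1$ it faces a risk-neutral problem with a terminal reward in the MDP with clocks.

The set of attainable vectors $p(\pi)$ is convex. Hence duality, although it fails for \eqref{eq:problem}, does decide whether a \emph{single} target vector is attainable.

\begin{lemma}\label{lem:match}
Given $b\in[-2\Lambda,2\Lambda]^M$, a procedure \textup{\textsc{Match}}$(b)$ returns either
\begin{enumerate}[label=(\alph*),noitemsep]
\item a policy with $\|p(\pi)-b\|_\infty\le8\alpha$, or
\item a vector $v$ with $\|v\|_1\le1$ and $\ip v{p(\pi)-b}\ge4\alpha$ for all policies $\pi$.
\end{enumerate}
It makes $O(\Lambda^2\alpha^{-2}\log M)$ solver calls, each followed by an estimate of $p(\pi)$ to within $\alpha$ in the maximum norm.
\end{lemma}
This is the standard multiplicative-weights argument, given in Appendix~\ref{app:match}.

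\subsection{Algorithm and Analysis}
The algorithm maintains a prediction $b$ of $p(\pi^*)$ for an unknown feasible policy $\pi^*$. If some block of $b$ is unacceptable, the prediction is wrong on that block, and we branch over the $2(q+1)$ ways in which it can be wrong. If all blocks are acceptable, \textsc{Match} either attains $b$ or supplies a direction in which $b$ is wrong. On the correct branch, every step exposes a mistake of an online learner. The number of mistakes is logarithmic in $C$ and independent of $m$, so the search tree has polynomial size.

The learner needs a prior that covers $\pi^*$. We use a mixture of policies found earlier. If the learner makes too many mistakes, its weights identify a reachable set that the prior almost misses. We then add a policy that visits this set and restart. Finally, we keep one learner for each level. The log-coverability of level $l$ grows like $2^l$ and its variance decays like $2^{-l}$. These effects cancel, which is why returns have almost the same exponent as per-stage rewards.

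Algorithm~\ref{alg:main} uses the parameters
\[
\Gamma=kC,\qquad K=16\Gamma^2/\kappa^3,\qquad D=\lceil128\Lambda^2\alpha^{-2}\log K\rceil .
\]
It keeps a list $\Pi_l$ of policies for each level, and $R_l$ denotes the law of $\xi$ under their uniform mixture. A node of the search tree is a sequence $(v_1,\dots,v_s)$ in the unit $\ell_1$-ball of $\R^M$, with $s\le D$. Its weights are
\[
U_l(\xi)=\prod_{a\le s}\big(1+\eta_l\ip{v_a}{\phi^l(\xi)}\big)\in[2^{-D},2^D],\qquad\overline U_l=\E_{R_l}U_l .
\]
All estimates use fresh rollouts, and errors of vectors are in the maximum norm.

\begin{algorithm}[ht]
\caption{Branching on Mistakes}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} finite sets $B_0,\dots,B_m\subset\R^{\T}$.
\State \textbf{Initialize:} each $\Pi_l$ holds one arbitrary policy.
\State \label{line:restart}Start a new tree, containing only the empty sequence.
\For{each unvisited node $(v_1,\dots,v_s)$}
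  \If{$s<D$}
    \State Let $b$ estimate $\sum_l\E_{R_l}[U_l\phi^l]/\overline U_l$ to within $\alpha$.
    \If{$\dist(b_i,B_i)>5\alpha$ for some $i$}
      \State Fix one such $i$. Create a child for each $v_{s+1}=\pm e_j$ with $j$ in block $i$.
    \Else
      \State Run \textsc{Match}$(b)$. If it gives a policy, \textbf{return} that policy.
      \State If it gives a vector $v$, create one child, with $v_{s+1}=v$.
    \EndIf
  \Else
    \For{each level $l$}
      \State Let $\widehat U_l$ estimate $\overline U_l$ within a factor $2$, and let $E_l=\{U_l\ge K^{2^l}\widehat U_l/2\}$.
      \State Call the solver on $\mathbf 1_{E_l}$ to get $\pi$, and estimate $\Pb^\pi(E_l)$ to within $\kappa$.
      \State If the estimate is at least $3\kappa$, add $\pi$ to $\Pi_l$ and go to line~\ref{line:restart}.
    \EndFor
  \EndIf
\EndFor
\State \textbf{Return:} failure.
\end{algorithmic}
\end{algorithm}

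\begin{prop}\label{prop:search}
Suppose that all estimates meet their tolerances.
\begin{enumerate}[label=(\alph*),noitemsep]
\item A policy returned by Algorithm~\ref{alg:main} has $\dist(p_i(\pi),B_i)\le13\alpha$ for all $i$.
\item The algorithm visits at most $4\Lambda\kappa^{-1}\Gamma^k(2q+2)^D$ nodes in total.
\item If some $\pi^*$ has $\dist(p_i(\pi^*),B_i)\le\alpha$ for all $i$, the algorithm returns a policy.
\end{enumerate}
\end{prop}
The proof is in Appendix~\ref{app:search}. Running the algorithm once for each candidate profile of the objective gives our main result.

\begin{theorem}[Global Reduction to Risk-Neutral RL]\label{thm:main}
Let Assumptions~\ref{as:lip}, \ref{as:cov} and~\ref{as:solver} hold, and let $\delta\in(0,1)$. There is an algorithm that returns an $\epsilon$-solution of \eqref{eq:problem} with probability at least $1-\delta$. It uses at most $N\log(m+2)$ solver calls and $N\log(m+2)\log\frac{m+2}\delta$ rollouts, where
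\[
N=(CL/\epsilon)^{O(\lambda^3L^2/\epsilon^2)},\qquad\lambda=\log(15L/\epsilon),
\]
and the implied constant is absolute. If all terms are reward-based, $\lambda^3$ can be replaced by $\lambda$.
\end{theorem}

\begin{corollary}[Approximation Scheme]\label{cor:ptas}
Consider a finite MDP instance with rational data, including $\gamma$, of total bit length $|I|$. Let Assumption~\ref{as:lip} hold with polynomial-time evaluation. Then an $\epsilon$-solution can be computed deterministically in time
\[
\poly(|I|)\cdot(2|\mathcal S||\mathcal A|L/\epsilon)^{O(\lambda^3L^2/\epsilon^2)} .
\]
\end{corollary}

\begin{corollary}[Exact Feasibility]\label{cor:exact}
Suppose that the constraints are OCEs with utilities $g_i$. Let $\pi^*$ be optimal, with maximizing thresholds $t_i^*$, and suppose that some $\pi'$ has $t_i^*+\E_{P_i^{\pi'}}g_i(X-t_i^*)\ge c_i+\zeta$ for all $i\in[m]$. For $\epsilon\le\zeta$, applying Theorem~\ref{thm:main} with levels $c_i+\epsilon$ gives a policy that is feasible for \eqref{eq:problem} and has value at least $V^*-\epsilon(1+L/\zeta)$.
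\end{corollary}
These three statements are proved in Appendix~\ref{app:main}. The condition in Corollary~\ref{cor:exact} is Slater's condition at the optimal thresholds, which is part of the constraint qualification in \cite{lee}.

\subsection{The Optimal Exponent}
Fix an OCE $\rho$ whose utility is $L$-Lipschitz on $[-1,1]$. Consider feasible finite reward-based instances in which each $\rho_i$ is either $\rho$ or the mean. The task is to output a stationary policy that solves \eqref{eq:problem} with tolerance $\epsilon$ on the $\rho$-terms and $\epsilon/L$ on the mean terms. These tolerances are proportional to the two Lipschitz constants.

Let $e_\rho(\epsilon)$ be the infimum of all $a\ge1$ for which a deterministic algorithm performs this task in time $O(|I|^a)$. The algorithm and the implied constant may depend on $\rho$ and $\epsilon$.

\begin{definition}[Modulus of Nonconvexity]
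Let
\[
\omega_\rho(\epsilon)=\inf\Big\{H^2(P,Q):\ \rho\big(\tfrac{P+Q}2\big)\le\min\{\rho(P),\rho(Q)\}-\epsilon\Big\},
\]
where $P,Q$ range over finitely supported laws on $[0,1]$ and $\inf\emptyset=\infty$.
\end{definition}
The modulus measures how statistically close two acceptable laws can be while their mixture is unacceptable. It is nondecreasing, and it is positive because $\rho$ is Lipschitz.

The Exponential Time Hypothesis (ETH) \cite{ip} states that, for some $s_0>0$, 3-SAT on $n$ variables cannot be decided deterministically in time $2^{s_0n}\poly(n)$.

\begin{theorem}[Optimal Exponent]\label{thm:exponent}
There is an absolute constant $K_0$ such that, for every OCE $\rho$,
\[
e_\rho(\epsilon)\le K_0+\frac{K_0\lambda}{\omega_\rho\big(\epsilon/(K_0\lambda)\big)} .
\]
Under ETH there is $K_1>0$, depending only on $s_0$, such that for every OCE $\rho$,
\[
e_\rho(\epsilon)\ge\frac{K_1}{\omega_\rho(100\epsilon)} .
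\]
The lower bound holds for MDPs with one state, and also for the return-based version of the task.
\end{theorem}
The two bounds are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Examples}

\begin{prop}\label{prop:moduli}
Let $\rho$ be an OCE on $\mathcal P([0,1])$, with utility $g$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $\rho$ is the mean or an entropic risk, then $\omega_\rho\equiv\infty$.
\item Otherwise, $\omega_\rho(\epsilon)=O(\epsilon)$ as $\epsilon\to0$.
\item If $g$ is continuously differentiable and strongly concave on $[-1,1]$, then $\omega_\rho(\epsilon)=\Omega(\epsilon)$.
\item For CVaR with $\beta\le1/2$ and $\epsilon\le1/12$, we have $\beta\epsilon^2/9\le\omega_\rho(\epsilon)\le192\beta\epsilon^2$.
\end{enumerate}
\end{prop}
The proof is in Appendix~\ref{app:moduli}, and Table~\ref{tab:exp} lists the consequences. CVaR at level $1/2$ has $L=2$ and exponent $\Omega(\epsilon^{-2})$. Hence, under ETH, the exponent in Corollary~\ref{cor:ptas} is optimal up to logarithms in both formulations. Part (b) rules out a running time of the form $f(\epsilon)\poly(|I|)$ for every OCE other than the mean and the entropic risks.

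\begin{table}[ht]
\centering
\caption{The best exponent as $\epsilon\to0$. Lower bounds assume ETH, and tildes hide powers of $\lambda$.}\label{tab:exp}
\begin{tabular}{@{}ll@{}}
\toprule
Risk measure & $e_\rho(\epsilon)$\\
\midrule
Mean, entropic risk & $O(1)$\\
Any other smooth, strongly concave utility (e.g., mean--variance, $g(u)=u-u^2/4$) & $\widetilde\Theta(1/\epsilon)$\\
CVaR at level $\beta\le1/2$ & $\widetilde\Theta(1/(\beta\epsilon^2))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Risk constraints destroy strong duality, but at any fixed accuracy they do not destroy tractability. A risk-neutral solver suffices to reach a global approximate optimum, and the number of calls grows only logarithmically with the number of constraints. The cost of nonconvexity appears in the dependence on the accuracy, and for OCEs it is measured by $\omega_\rho$.

\paragraph{Limitations}
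The errors are additive, on the scale where per-stage rewards and normalized returns lie in $[0,1]$. The constants in our exponents are large, and we do not claim that Algorithm~\ref{alg:main} is practical. The lower bounds are conditional on ETH, and logarithmic gaps remain. Nested dynamic risk measures are not covered.

\appendix
\section{Supporting Details for the Theoretical Results}

\subsection{Discussion of Assumptions~\ref{as:lip} and~\ref{as:cov}}\label{app:examples}
A concave, nondecreasing, $L$-Lipschitz function on $[0,1]$ has the form $f(x)=f(1)-\int(s-x)_+\,\vartheta(ds)$, for a nonnegative measure $\vartheta$ on $(0,1]$ of mass at most $L$. Apply this to $f=g(\cdot-t)$. It gives $|F_P(t)-F_Q(t)|\le L\,\dsl(P,Q)$ for all $t\in[0,1]$, so the OCE is $L$-Lipschitz. A spectral measure with spectrum at most $L$ is a mixture of CVaRs in which $1/\beta$ has mean at most $L$, so it is $L$-Lipschitz too. Infima preserve this property.

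Now suppose that the transition laws $\mathsf P(\cdot\mid z)$ span a space of dimension $d$. Following \cite{ak}, choose $d$ of them whose determinant, in a fixed basis, has at least half the largest possible absolute value. By Cramer's rule, $\mathsf P(\cdot\mid z)\le2\sum_{a\le d}\mathsf P(\cdot\mid z^a)$ for every $z$. Hence one measure of mass $2d|\mathcal A|$ dominates the law of $z_\tau$ for all $\tau\ge1$. Time zero adds mass at most $|\mathcal A|$.

\subsection{Proof of Lemma~\ref{lem:clocks}}\label{app:clocks}
\emph{(a)} Let $n_\tau=|\{a\le j:T_a\ge\tau\}|$, which is binomial with parameters $(j,\gamma^\tau)$. Then
\[
\frac1j\sum_{a\le j}u(z_{T_a})-G_u
=\frac1j\sum_\tau u(z_\tau)\big(n_\tau-n_{\tau+1}-(1-\gamma)n_\tau\big)
+(1-\gamma)\sum_\tau u(z_\tau)\Big(\frac{n_\tau}j-\gamma^\tau\Big).
\]
Given the trajectory through $z_\tau$ and the rings before time $\tau$, the variable $n_\tau-n_{\tau+1}$ is binomial with parameters $(n_\tau,1-\gamma)$. So the first term is a sum of martingale differences, with second moment at most $j^{-2}\sum_\tau(1-\gamma)j\gamma^\tau=1/j$. By Minkowski's inequality, the second term has $L^2$-norm at most $(1-\gamma)\sum_\tau\sqrt{\gamma^\tau/j}\le2/\sqrt j$. The total norm is at most $3/\sqrt j$.

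\emph{(b)} Condition on the private randomness of the policy and on $T_{j+1},\dots,T_k$. Write $\E_{\tau_1,\dots,\tau_a}$ for the expectation when clocks $1,\dots,a$ ring at the given times and clocks $a+1,\dots,j$ never ring. For measurable $f\ge0$ on $\Z^a$, put
\[
I_a(f)=\sum_{0=\tau_0\le\tau_1\le\dots\le\tau_a}\ \prod_{b\le a}(1-\gamma)\gamma^{\tau_b-\tau_{b-1}}\ \E_{\tau_1,\dots,\tau_a}f(z_{\tau_1},\dots,z_{\tau_a}).
\]
Since $\gamma^{\tau_b}\le\gamma^{\tau_b-\tau_{b-1}}$, we have $\E[f(z_{T_1},\dots,z_{T_j});\,T_1\le\dots\le T_j]\le I_j(f)$.

A ring at time $\tau_a$ affects only later actions. We may therefore replace $\E_{\tau_1,\dots,\tau_a}$ by $\E_{\tau_1,\dots,\tau_{a-1}}$ in $I_a$. For $a\ge2$, condition on the trajectory through $z_{\tau_{a-1}}$. The sum over $\tau_a$ then integrates the last argument of $f$ against an occupancy measure started from $z_{\tau_{a-1}}$. By Assumption~\ref{as:cov},
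\[
I_a(f)\le C\,I_{a-1}(f'),\qquad f'(z^1,\dots,z^{a-1})=\int f(z^1,\dots,z^{a-1},z)\,\mu(dz\mid z^{a-1}).
\]
Similarly, $I_1(f)\le C\int f\,d\mu$. So $I_j$ is dominated by $C^j$ times the law $\mu(dz^1)\mu(dz^2\mid z^1)\cdots\mu(dz^j\mid z^{j-1})$. The same argument applies to each of the $j!$ orders of the clocks. Let $\mu_j$ be the average of the resulting laws, and use $j!\le k^j$. \qed

\subsection{Proof of Lemma~\ref{lem:features}}\label{app:features}
If all terms are reward-based, let coordinate $(i,t)$ of $\phi^0$ be $(t-r_i(\xi))_+$. Both claims are immediate.

Otherwise, fix a coordinate $j=(i,t)$. The corresponding entry of $h(P_i^\pi)$ equals $\E^\pi\psi(G_u)$ for a $1$-Lipschitz $\psi:[0,1]\to[0,1]$. For a return-based term, take $u=r_i$ and $\psi=(t-\cdot)_+$. For a reward-based term, take $u=(t-r_i)_+$ and $\psi(x)=x$. Put
\[
Y_l=\psi\Big(2^{-l}\sum_{a\le2^l}u(z_{T_a})\Big),\qquad\Delta_0=Y_0,\qquad\Delta_l=Y_l-Y_{l-1}\quad(l\ge1).
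\]
Then $|\Delta_l|\le1$. For $l\ge1$, Lemma~\ref{lem:clocks}(a) gives $\|\Delta_l\|_{L^2}\le3(1+\sqrt2)2^{-l/2}$. Hence $\E^\pi\Delta_l^2\le64\cdot2^{-l}$ for every $l$, that is, $\eta_l\E^\pi\Delta_l^2\le\alpha/(2\Lambda)$.

Let $\phi_j^l$ be $\Delta_l$ clipped to $[-1/(2\eta_l),1/(2\eta_l)]$. This gives (a). Since $(x-c)_+\le x^2/(4c)$ for $c>0$, clipping changes the mean by at most $\eta_l\E^\pi\Delta_l^2/2\le\alpha/(4\Lambda)$. The unclipped terms sum to $Y_{\Lambda-1}$, and $\E^\pi|Y_{\Lambda-1}-\psi(G_u)|\le3/\sqrt k\le\alpha/4$. Adding the errors gives (b). \qed

\subsection{Proof of Lemma~\ref{lem:match}}\label{app:match}
We use the regret bound of multiplicative weights \cite{ahk}. With $n$ experts and adaptively chosen gains in $[-B,B]$, after $O(B^2\alpha^{-2}\log n)$ rounds the average gain of the algorithm is at least that of every expert minus $\alpha$. This remains true when the played weights are rounded down to $O(\log(nB/\alpha))$ bits.

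Take the $2M$ experts $\pm e_j$. In each round the weights define a vector $v$ with $\|v\|_1\le1$. Call the solver on $-\Lambda^{-1}\sum_l\ip v{\phi^l}$. Its policy $\pi$ minimizes $\ip v{p(\cdot)}$ to within $\Lambda\kappa\le\alpha$. Let $\widehat p$ be the estimate of $p(\pi)$.

If $\ip v{\widehat p-b}\ge6\alpha$, then $v$ satisfies (b), and we return it. Otherwise give expert $\pm e_j$ the gain $\pm(\widehat p-b)_j\in[-4\Lambda,4\Lambda]$. If no vector is returned, the regret bound shows that the average of the estimates is within $7\alpha$ of $b$. The uniform mixture of the policies then satisfies (a). \qed

\subsection{Proof of Proposition~\ref{prop:search}}\label{app:search}
\emph{(a)} A policy is returned only if every $b_i$ is within $5\alpha$ of $B_i$ and $\|p(\pi)-b\|_\infty\le8\alpha$.

\emph{(b)} Fix $l$, and let $J=\lfloor\Gamma^{2^l}/\kappa\rfloor+1\le2\Gamma^{2^l}/\kappa$. Suppose that $J$ policies $\pi_1,\dots,\pi_J$ are added to $\Pi_l$, because of sets $E^1,\dots,E^J$. Then $\Pb^{\pi_a}(E^a)\ge2\kappa$ for each $a$.

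When $E^{a'}$ is formed, Markov's inequality gives $R_l(E^{a'})\le4K^{-2^l}$. At that time $\Pi_l$ has at most $J$ members and contains every $\pi_a$ with $a<a'$. Therefore
\[
\Pb^{\pi_a}\Big(\bigcup_{a'>a}E^{a'}\Big)\le4J^2K^{-2^l}\le\frac{16}{\kappa^2}\Big(\frac{\kappa^3}{16}\Big)^{2^l}\le\kappa .
\]
The sets $E^a\setminus\bigcup_{a'>a}E^{a'}$ are disjoint, and the $a$-th has probability at least $\kappa$ under $\pi_a$. They depend only on the first $2^l$ entries of $\xi$. By Lemma~\ref{lem:clocks}(b), or directly by Assumption~\ref{as:cov} if $k=1$, each has mass at least $\kappa\Gamma^{-2^l}>1/J$ under one probability measure. This is impossible.

So there are at most $1+\Lambda\Gamma^k/\kappa$ trees, and each has at most $2(2q+2)^D$ nodes.

\emph{(c)} By (b), it suffices to exclude that a tree is fully explored without a return or a restart. Suppose that this happens. Every node of depth less than $D$ has a child $v$ with
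\begin{equation}\label{eq:mistake}
\ip v{p(\pi^*)-b}\ge4\alpha .
\end{equation}
At a branching node this holds because $\|p_i(\pi^*)-b_i\|_\infty>4\alpha$. At any other node it holds by Lemma~\ref{lem:match}. Follow such children from the root to depth $D$, and track the functions $f_l=\log(U_l/\overline U_l)$, which vanish at the root.

Consider one step. Let $Q_l$ have density $U_l/\overline U_l$ with respect to $R_l$ at the parent, and put $w_l=\ip v{\phi^l}$. By Lemma~\ref{lem:features} and convexity, $|w_l|\le1$, $|\eta_lw_l|\le1/2$ and $\eta_l\E^{\pi^*}w_l^2\le\alpha/\Lambda$. The increment of $f_l$ is
\[
\log(1+\eta_lw_l)-\log(1+\eta_l\E_{Q_l}w_l).
\]
For $|x|\le1/2$ we have $x-x^2\le\log(1+x)\le x$. Hence the increment is at most $3\eta_l$ pointwise, and $\sum_l\E^{\pi^*}f_l/\eta_l$ increases by at least
\[
\sum_l\big(\E^{\pi^*}w_l-\E_{Q_l}w_l-\eta_l\E^{\pi^*}w_l^2\big)\ge\ip v{p(\pi^*)-b}-\alpha-\alpha\ge2\alpha .
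\]
Here we used the accuracy of $b$ and then \eqref{eq:mistake}.

Put $\theta_l=\alpha\eta_lD/\Lambda$, so that $\theta_l\ge2^l\log K$. At depth $D$, some level $l$ has $\E^{\pi^*}f_l\ge2\theta_l$. Since $f_l\le3\eta_lD$,
\[
\Pb^{\pi^*}(f_l>\theta_l)\ge\frac{\theta_l}{3\eta_lD}=5\kappa .
\]
This event is contained in $E_l$, because $\widehat U_l/2\le\overline U_l$. The solver thus finds a policy with $\Pb^\pi(E_l)\ge4\kappa$. The estimate is at least $3\kappa$, so the algorithm restarts, a contradiction. \qed

\subsection{Proof of the Main Theorem and Its Corollaries}\label{app:main}
\paragraph{Proof of Theorem~\ref{thm:main}}
A \emph{grid law} is the uniform law on a multiset of $q$ points of $\T$. There are $\binom{2q}q\le4^q$ of them. Every law is within $1/q\le\alpha/2$ of a grid law in $W_1$, and hence in $\dsl$. To see this, evaluate its quantile function at the midpoints of $q$ equal intervals and round to $\T$. Each of these two steps costs at most $1/(2q)$.

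For $i\in[m]$, let $B_i$ consist of the profiles of the grid laws $Q$ with $\rho_i(Q)\ge c_i-L\alpha/2$. For each grid law $Q_0$, run Algorithm~\ref{alg:main} with $B_0=\{h(Q_0)\}$. Among the runs that return a policy, keep one with the largest $\rho_0(Q_0)$.

Let $\pi^*$ be any feasible policy, and choose grid laws $Q_i^*$ within $\alpha/2$ of $P_i^{\pi^*}$. Then $h(Q_i^*)\in B_i$ for $i\in[m]$, and $\|p_i(\pi^*)-h(Q_i^*)\|_\infty\le\alpha$ for all $i$. By Proposition~\ref{prop:search}(c), the run with $Q_0^*$ returns a policy. As $\pi^*$ was arbitrary, the selected run has $\rho_0(Q_0)\ge V^*-L\alpha/2$.

Let $\pi$ be the selected policy. By Proposition~\ref{prop:search}(a), Lemma~\ref{lem:features}(b) and \eqref{eq:profile}, each $P_i^\pi$ is within $14\alpha$ in $\dsl$ of a grid law whose profile lies in $B_i$. Every term thus has error at most $14.5L\alpha<\epsilon$. The remaining slack allows the $\rho_i$ to be evaluated with error $L\alpha/4$, if the cutoff in $B_i$ is lowered by that amount.

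For the cost, we have $\Lambda=O(\lambda)$, $k=O(\alpha^{-2})$ and $\log K=O(\log(C/\alpha))$. By Proposition~\ref{prop:search}(b), the logarithm of the total number of nodes is
\[
O\big(q+k\log\Gamma+D\log q\big)=O\big(\Lambda^2\lambda\,\alpha^{-2}\log(C/\alpha)\big).
\]
Each node makes $O(\Lambda^2\alpha^{-2}\log M)$ solver calls and estimates. This gives the bound on calls, including the case $\Lambda=1$.

Since $U_l\in[2^{-D},2^D]$, Hoeffding's inequality shows that $2^{O(D)}\kappa^{-2}\log(M/\delta')$ rollouts make any one estimate correct with conditional probability at least $1-\delta'$. For $b$, we estimate the numerators and denominators separately. Take $\delta'$ to be $\delta$ divided by our bound on the number of estimates, and stop if that bound is exceeded. A union bound completes the proof. \qed

\paragraph{Proof of Corollary~\ref{cor:ptas}}
For $k=1$ the solver is the usual linear program. For $k>1$, the MDP with clocks has at most $|\mathcal S|(|\Z|+1)^k$ states, and under every policy all clocks ring almost surely. Linear programming then gives an optimal deterministic stationary policy for any terminal reward.

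The outcome law of such a policy solves a linear system. Its bit length is polynomial in $|I|$ and $(|\Z|+1)^k$, independently of the reward. We can therefore replace every estimate by its exact rational value. The entries of each $v_a$ have $O(\log(M/\alpha))$ bits, and $U_l$ is a product of at most $D$ factors. So all numbers have length $\poly(|I|,N)$, and the total time is $\poly(|I|,N)$. \qed

\paragraph{Proof of Corollary~\ref{cor:exact}}
Mix $\pi^*$ with $\pi'$, giving $\pi'$ weight $\epsilon/\zeta$. At the fixed thresholds $t_i^*$ the constraints are linear in the law, so the mixture meets all levels $c_i+\epsilon$. Its objective law is within $\epsilon/\zeta$ of $P_0^{\pi^*}$ in $\dsl$. The tightened problem thus has value at least $V^*-L\epsilon/\zeta$, and any $\epsilon$-solution of it has the stated properties. \qed

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:exponent}}\label{app:upper}
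Put $\sigma=L\alpha=\epsilon/15$ and $j=\lceil2\log_2(1/\alpha)\rceil$, and write $\omega=\omega_\rho(\sigma/j)$. Choose a rational $r\in[\omega/5,\omega/4)$, or $r=\infty$ if $\omega=\infty$. Put $a_0=\alpha^2/8$ and $a_1=\max\{r,a_0\}$. For a level $c$, let
\[
A_c=\{P\in\mathcal P(\T):F_P(t)\ge c\text{ for some }t\in\T\}.
\]
For $w\in\R^\T$, define $\mathrm{gain}(P,Q,w)=\E_Pw-\log\E_Qe^w$. The next lemma gives a branching rule in which every branch but one makes large progress.

\begin{lemma}\label{lem:rule}
Let $Q\in\mathcal P(\T)$ satisfy $\rho(Q)\le c-4\sigma$. There are a \emph{light} vector $w_\circ$ and at most $q+1$ \emph{heavy} vectors $w_t$ such that each $P\in A_c$ has $\mathrm{gain}(P,Q,w_\circ)\ge a_0$ or $\mathrm{gain}(P,Q,w_t)\ge a_1$ for some $t$. The vectors can be chosen with $e^w$ rational, and so that they also work in a neighborhood of $Q$. If $r=\infty$, there are no heavy vectors.
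\end{lemma}

\begin{proof}
Let $\mathcal N$ be the convex hull of the compact set $\mathcal N_0=\{P\in A_c:H^2(P,Q)\le r\}$. We first show that $\rho\ge c-2\sigma$ on $\mathcal N$.

Write $P\in\mathcal N$ as a mixture of points of $\mathcal N_0$, draw $2^j$ components independently, and let $P'$ be their average. Integrating the difference of the distribution functions gives $\E W_1(P,P')\le2^{-j/2}\le\alpha$. Fix a draw with $W_1(P,P')\le\alpha$. We can form $P'$ by $j$ rounds of pairwise averaging. All intermediate laws lie in the convex set $\{H^2(\cdot,Q)\le r\}$, so any two of them have $H^2<\omega$. By the definition of $\omega$, each round lowers the smallest value of $\rho$ by less than $\sigma/j$. Thus $\rho(P')\ge c-\sigma$ and $\rho(P)\ge c-2\sigma$.

It follows that $\|P-Q\|_1\ge2\alpha$ on $\mathcal N$. By separation, some $u\in[-1,1]^\T$ has $\ip{P-Q}u\ge2\alpha$ on $\mathcal N$. (Take $u=0$ if $\mathcal N$ is empty.) The following compact convex subsets of $\mathcal P(\T)$ cover $A_c$:
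\[
W_\circ=\{P:\ip{P-Q}u\ge\alpha\},\qquad W_t=\{P:F_P(t)\ge c,\ \ip{P-Q}u\le\alpha\}\quad(t\in\T).
\]
On all of them $\|P-Q\|_1\ge\alpha$, so $\KL(P\|Q)>a_0$. Each $W_t$ lies in $A_c\setminus\mathcal N$, so on it $\KL(P\|Q)\ge H^2(P,Q)>r$. In particular, $W_t$ is empty if $r=\infty$.

The Donsker--Varadhan formula says that $\KL(P\|Q)=\sup_w\mathrm{gain}(P,Q,w)$. The gain is affine in $P$ and concave in $w$. For each nonempty set $W$ of the cover, the minimax theorem therefore gives
\[
\sup_w\min_{P\in W}\mathrm{gain}(P,Q,w)=\min_{P\in W}\KL(P\|Q).
\]
So one vector has minimum gain strictly above $a_0$ on $W_\circ$, and one has minimum gain strictly above $a_1$ on each nonempty $W_t$. These strict inequalities survive small changes of $w$ and $Q$.
\end{proof}

By compactness, finitely many rational boxes cover $\{Q:\rho(Q)\le c-4\sigma\}$, with one rule valid for all laws in each box. The algorithm stores these boxes and rules for every multiple $c$ of $\sigma$ in $(0,1]$. This table depends only on $\rho$, $L$ and $\epsilon$.

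\paragraph{Preprocessing}
Turn the objective into a constraint. We try all multiples of $\alpha$ in $[0,1]$ as its level and keep the highest level for which the search below succeeds. Let $\mathcal K$ be the polytope of occupancy measures that satisfy the mean constraints exactly. If it is empty, the search fails.

For each $\rho$-term, round the rewards to $\T$. Replace $c_i$ by the largest multiple $c_i'$ of $\sigma$ with $c_i'\le c_i-\sigma$, and drop the term if $c_i'\le0$. Rounding the rewards and restricting $t$ to $\T$ each cost at most $\sigma/2$. Hence, under a feasible occupancy measure $\nu^*$, the law of each remaining rounded reward lies in $A_{c_i'}$.

\paragraph{Search}
Let $n=|\Z|$ and $R=\lceil\log_2n\rceil$. A node holds $x\in\mathcal P(\Z)$ and a \emph{credit}. The root is uniform and has credit $0$. A light child has $a_0$ more credit than its parent, and a heavy child has $a_1$ more. Nodes with credit above $R$ are discarded.

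If the law of some $r_i$ under $x$ lies in a box for $c_i'$, fix one such term and box. For each vector $w$ of its rule, create a light or heavy child $x'\propto x\,e^{w\circ r_i}$.

Otherwise, every such law has $\rho>c_i'-4\sigma$. Solve the linear program
\[
\min_{\nu\in\mathcal K}\ \max_{i,\,t\in\T}\ \big|\ip{\nu-x}{(t-r_i)_+}\big|,
\]
where $i$ ranges over the $\rho$-terms. If the value is at most $\alpha$, return the stationary policy of a minimizer. For laws on $\T$, $\dsl$ equals the distance between profiles. So each original $\rho$-constraint holds to within $2\sigma+4\sigma+\sigma+\sigma/2\le8\sigma$. Together with the loss of $\alpha$ in the objective level, this meets the tolerances.

If the value exceeds $\alpha$, duality gives $u:\Z\to[-1,1]$ with $\ip{\nu-x}u>\alpha$ for all $\nu\in\mathcal K$. Round $u$ toward zero to multiples of $\alpha/8$, which leaves $\ip{\nu-x}u\ge3\alpha/4$. Create one light child $x'\propto x(1+\alpha u/2)$.

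\paragraph{Analysis}
Let $\nu^*$ be feasible. In the first kind of step, $\KL(\nu^*\|x)-\KL(\nu^*\|x')$ is exactly the gain in Lemma~\ref{lem:rule}. In the second kind it is at least $\frac\alpha2\cdot\frac{3\alpha}4-\frac{\alpha^2}4=a_0$. So every node that does not return has a child at which the divergence falls by at least the added credit. The divergence is nonnegative and starts at most at $\log n\le R$. The path of these children is therefore never discarded, and the search returns a policy.

To count nodes, give light edges weight $1$ and heavy edges weight $a_0/(q+1)$, and multiply weights along paths. The depth is at most $R/a_0$, so the total weight at each depth is at most $(1+a_0)^{R/a_0}\le e^R$. Every path has at most $R/a_1$ heavy edges. The number of nodes is thus at most
\[
(1+R/a_0)\,e^R\big((q+1)/a_0\big)^{R/a_1}=O_{\rho,\epsilon}\big(n^{2+O(\lambda/\omega)}\big).
\]
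Each entry of $x$ is, up to normalization, a product of $O_{\rho,\epsilon}(\log n)$ rationals from a fixed finite set. So a node takes time $O_{\rho,\epsilon}(|I|^{O(1)})$, with an absolute exponent. Finally, $\sigma/j=\Omega(\epsilon/\lambda)$ and $\omega_\rho$ is nondecreasing. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:exponent}}\label{app:lower}
We may assume that $\omega=\omega_\rho(100\epsilon)$ is finite. Choose a pair $P_0,P_1$ from its definition with $H^2(P_0,P_1)\le2\omega$. Move the endpoint with the larger value of $\rho$ toward the midpoint until both endpoints have the same value $c$. This does not increase $H^2$.

Write $P_y=(1-y)P_0+yP_1$ for the new segment. Some point of it has $\rho\le c-100\epsilon$. Since $\rho$ is convex and $L$-Lipschitz,
\begin{equation}\label{eq:dip}
\rho(P_y)\le c-100\epsilon\min\{y,1-y\}\quad(0\le y\le1),\qquad\Delta:=\dsl(P_0,P_1)\ge100\epsilon/L .
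\end{equation}
Let $Y$ be the union of $\{0,1\}$ and the two supports, and put $\zeta=\epsilon/(10L)$.

\begin{lemma}\label{lem:code}
There are an integer $b\ge1$ and a set $\Sigma\subset Y^b$ with $|\Sigma|\le e^{6b\omega}$ such that the following holds. For every $y\in\{0,1\}^b$, some law on $\Sigma$ has its $i$-th marginal within total variation $\zeta$ of $P_{y_i}$ for all $i\in[b]$.
\end{lemma}

\begin{proof}
Let $W_y$ be the density of $\bigotimes_iP_{y_i}$ with respect to $P_{1/2}^{\otimes b}$. For $s\in\{0,1\}$,
\[
\chi^2(P_s\|P_{1/2})=\sum_x\frac{(P_0(x)-P_1(x))^2}{2(P_0(x)+P_1(x))}\le H^2(P_0,P_1)\le2\omega .
\]
Hence $\E W_y^2\le e^{2b\omega}$. Let $V=8e^{2b\omega}/\zeta$ and $W_y'=\min\{W_y,V\}$, so that $\E(W_y-W_y')\le\E W_y^2/V\le\zeta/8$.

Draw $O(V^2\zeta^{-2}(b+|Y|))$ independent points from $P_{1/2}^{\otimes b}$. By Hoeffding's inequality and a union bound, some draw has the following property: for all $y$, $i$ and $Y'\subseteq Y$, the sample mean of $W_y'(x)\mathbf 1\{x_i\in Y'\}$ is within $\zeta/4$ of $P_{y_i}(Y')$. Let $\Sigma$ be the set of sampled points. Weighting the sample proportionally to $W_y'$ gives the required law. For large $b$, the sample size is at most $e^{6b\omega}$.
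\end{proof}

The set $\Sigma$ depends only on $\rho$, $L$ and $\epsilon$, so it can be built into a deterministic reduction.

\paragraph{The Instance}
Take a 3-CNF formula on $n$ variables, padded so that $b$ divides $n$. The MDP has one state and action set $\Sigma^{n/b}\subset Y^n$. The objective is zero, and $r_i$ is the $i$-th coordinate of the action. Let $Q_i$ be the law of $r_i$ under a distribution on actions.

Put $\psi_t=(t-\cdot)_+$. For laws on $Y$, the maximum defining $\dsl$ is attained in $Y$. After swapping $P_0$ and $P_1$ if necessary, choose $t^*\in Y$ with $\E_{P_1}\psi_{t^*}-\E_{P_0}\psi_{t^*}=\Delta$. Define
\[
y_i=(\E_{Q_i}\psi_{t^*}-\E_{P_0}\psi_{t^*})/\Delta .
\]
The \emph{value} of a positive literal is $y_i$, and that of a negative literal is $1-y_i$. Consider these constraints, with $P_y$ extended affinely to all real $y$:
\begin{enumerate}[label=(\roman*),noitemsep]
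\item $\rho(Q_i)\ge c$ for each $i$;
\item $0\le\Delta y_i\le\Delta$, and $\E_{Q_i}\psi_t=\E_{P_{y_i}}\psi_t$, for each $i$ and $t\in Y$;
\item for each clause, $\Delta$ times the sum of the values of its literals is at least $\Delta$.
\end{enumerate}
Split each equality into two inequalities. Every inequality in (ii) and (iii) bounds the mean of a function of the action whose range has length at most $3$. After a shift and division by $3$, it is a mean constraint with rewards in $[0,1]$.

Lower each level by its tolerance, $\epsilon$ or $\epsilon/L$. Only finitely many real constants occur, independently of the formula. Round them to rationals so finely that each constraint changes by at most a tenth of its tolerance. The resulting instance has size $\poly(n)e^{6n\omega}$.

\paragraph{Correctness}
If $y\in\{0,1\}^n$ satisfies the formula, the laws $Q_i=P_{y_i}$ satisfy (i)--(iii). Applying Lemma~\ref{lem:code} in each block realizes these laws to within $\zeta$. This changes each constraint by at most a tenth of its tolerance, so the instance is feasible.

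Conversely, an approximate solution satisfies (i) to within $3\epsilon$, and (ii) and (iii) to within $7\epsilon/L$. Let $\bar y_i$ be $y_i$ clipped to $[0,1]$. By (ii), $\dsl(Q_i,P_{\bar y_i})\le14\epsilon/L$, so $\rho(P_{\bar y_i})\ge c-17\epsilon$. By \eqref{eq:dip}, $\min\{\bar y_i,1-\bar y_i\}\le0.17$.

Set variable $i$ to true when $y_i>1/2$. Every false literal then has value at most $0.17$. By (iii) and \eqref{eq:dip}, the values in each clause sum to at least $0.93$. So every clause contains a true literal.

Now run an $O(|I|^a)$-time algorithm up to its time bound, decode its output, and check the assignment. This decides 3-SAT in time $\poly(n)e^{O(an\omega)}$, with an absolute constant in the exponent. Under ETH, $a\omega=\Omega(s_0)$.

For the return-based version, let the first action lead to an absorbing state that repeats its rewards forever. Each normalized return then equals the reward of the first action. The size of the instance grows only polynomially, and the same argument applies. \qed

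\subsection{Proof of Proposition~\ref{prop:moduli}}\label{app:moduli}
\emph{(a)} Both measures are monotone functions of a linear functional of the law. The value at a midpoint is therefore at least the smaller value at the endpoints.

\emph{(b)} Write $\{u\in[-1,1]:g(u)=u\}=[-a,b]$. If $a+b\ge1$, then $F_P(a)=\E_PX$ for all $P$. Since $F_P(t)\le\E_PX$ for all $t$, $\rho$ is the mean. So assume that $a+b<1$.

For $t\in(a,1-b)$, let $U_t$ be the set of points of $(-t,1-t)$ at which $g$ has a second-order Taylor expansion. By Alexandrov's theorem it has full measure. It contains points with $g'>1$ and points with $g'<1$.

Suppose first that, for every such $t$, $g'$ is an affine function of $g$ on $U_t$. As $g$ is absolutely continuous, it solves a linear differential equation on $(-t,1-t)$, with $g(0)=0$ and $g'(0)=1$. It is concave and not linear there, so $g(u)=(1-e^{-\theta u})/\theta$ with $\theta=-g''(0)>0$. Then $a=b=0$, the formula holds on all of $(-1,1)$, and $\rho$ is entropic.

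Otherwise, for some $t$ there is a finitely supported signed measure $v$ on $U_t$ with
\[
\textstyle\int1\,dv=0,\qquad\int g\,dv=0,\qquad\int g'\,dv=1 .
\]
Choose a finitely supported law on $U_t$ whose support contains that of $v$ and under which $g'$ has mean $1$. Translate both measures by $t$, and call them $v$ and $Q$. Then $F_Q'(t)=0$, so $\rho(Q)=F_Q(t)$ by concavity. For small $s>0$, the measures $Q\pm sv$ are laws, and uniformly in $s$,
\[
F_{Q\pm sv}(t+y)=\rho(Q)\mp sy+O(y^2)\qquad(y\to0).
\]
Taking $y$ to be a small constant multiple of $\mp s$ gives $\rho(Q\pm sv)\ge\rho(Q)+\Omega(s^2)$. Since $H^2(Q+sv,Q-sv)=O(s^2)$, the claim follows.

\emph{(c)} Let $g$ be $\theta$-strongly concave on $[-1,1]$, and put $\bar P=(P+Q)/2$. Since $F_{\bar P}'(0)\ge0\ge F_{\bar P}'(1)$, the maximizer $t$ of $F_{\bar P}$ has $F'_{\bar P}(t)=0$. Hence $|F_P'(t)|$ and $|F_Q'(t)|$ are at most $LH(P,Q)$. Strong concavity gives $\rho(P)\le F_P(t)+L^2H^2(P,Q)/(2\theta)$, and likewise for $Q$. Averaging,
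\[
\min\{\rho(P),\rho(Q)\}\le\rho(\bar P)+L^2H^2(P,Q)/(2\theta).
\]

\emph{(d)} Let $P,Q$ be admissible in the definition of $\omega_\rho(\epsilon)$, with midpoint $\bar P$, and write $H=H(P,Q)$. Let $t$ be the lower $\beta$-quantile of $P$, which maximizes $F_P$, and put $f=(t-\cdot)_+$. Then $\E_Pf\le\beta$. Since $0\le f\le1$, the triangle inequality gives $\sqrt{\E_{\bar P}f}\le\sqrt{\E_Pf}+H$. Thus
\[
\epsilon\le F_P(t)-F_{\bar P}(t)\le2H/\sqrt\beta+H^2/\beta ,
\]
which forces $H^2\ge\beta\epsilon^2/9$.

For the upper bound, take the laws on $\{0,\frac12,1\}$ with masses
\[
\bar P=(\beta/2,\ \beta/2,\ 1-\beta),\qquad P_\pm=\bar P\pm\beta\epsilon\,(2,-6,4).
\]
Averaging the lowest $\beta$-fraction gives $\rho(\bar P)=\frac14$ and $\rho(P_\pm)=\frac14+\epsilon$. Finally,
\[
H^2(P_+,P_-)\le\sum_x\frac{(P_+(x)-P_-(x))^2}{2\bar P(x)}=2\beta^2\epsilon^2\Big(\frac{80}\beta+\frac{16}{1-\beta}\Big)\le192\beta\epsilon^2 .
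\]
This completes the proof. \qed

\end{document}
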